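# Sharp Cost Bounds for Indirect-Feedback Stochastic MPC with Linear Forecasts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic model predictive control (MPC) with indirect feedback can guarantee chance constraints from the first two moments of the disturbance sequence. Its guarantee of being no worse on average than its linear tube controller was proved for i.i.d. disturbances. We determine how far this guarantee extends when only the two moments are known and the forecasts are linear, for linear systems with convex constraints and quadratic costs. If every plan reaches the end of a task of length $\bar N$, replanning under arbitrarily correlated disturbances multiplies the variance part of the cost by at most $(\pi^{-1}\ln\bar N+O(1))^2$. With an infinite prediction horizon and white disturbances, the average cost is at most $(\pi^{-1}\ln\tau+O(1))^2$ times that of the tube controller, where $\tau$ is a time constant of the tube. Scalar examples attain both bounds, including the constant $1/\pi$. With any fixed finite prediction horizon, the worst-case factor over all dimensions and admissible terminal sets is instead of order $\tau$.

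## I. Introduction

Disturbance models used in control often specify a mean and a covariance and little else. This information determines the expected quadratic cost of every linear controller. It does not determine the cost of a constrained predictive controller, which is nonlinear and can react to dependence that the covariance does not reveal.

The indirect feedback scheme of Hewing, Wabersich and Zeilinger [1] brings this difference into focus. The measured state enters only the objective, while the constraints act on a nominal state. With Chebyshev tightening, recursive feasibility and closed-loop chance constraints then hold for every disturbance sequence with the given two moments, correlated or not. The performance result is narrower. For zero mean i.i.d. disturbances, the average cost is at most that of the linear tube controller [1, Cor. 1].

Bounds of this form are standard in stochastic MPC [2]. They have been established for interpolated initial states [3], multi-step conditioning [4], and risk-averse constraints with general costs [5], in each case for i.i.d. disturbances. A recent treatment of uncertain moments also assumes independence [6]. It has long been known that certainty-equivalent replanning can be worse than keeping the first plan [7]. We are not aware of a bound on this loss for indirect feedback under moment assumptions alone.

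This paper provides such bounds together with matching examples. We consider the scheme with the best affine disturbance forecast, which can be computed from the two moments. If plans are not truncated, the worst-case loss is a squared logarithm, independently of the dimension and the constraint sets, and we find its leading constant (Theorems 1 and 2). Theorem 1 covers correlated disturbances with nonzero mean on a finite task. If plans are truncated by a terminal set, the worst-case loss under white disturbances is linear in the time constant of the tube (Theorem 3). Independence therefore cannot be weakened to uncorrelatedness in [1, Cor. 1], whatever the prediction horizon.

The main tool is an inequality for projections onto nested convex sets. For half-lines it reduces to the maximal inequality of Rademacher and Menshov [8]–[10]. For affine subspaces it is a statement about triangular truncation, whose logarithmic growth and constant $1/\pi$ are classical [11], [12]. We show that arbitrary convex sets in Hilbert space have the same leading constant.

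## II. Preliminaries

### A. Notation

Closed-loop quantities are written $x(k)$ and predicted ones $x_i$. We use $\|x\|_P^2=x^\top Px$, $(a)_+=\max\{a,0\}$ and $H_n=\sum_{j=1}^n1/j$. The symbols $\oplus$, $\ominus$ and $\circ$ denote the Minkowski sum, the Pontryagin difference and the entrywise product. Hilbert spaces are real.

A sequence $w$ is *white with variance $\Sigma^w$* if $\mathbb E\,w(k)=0$, $\mathbb E\,w(k)w(k)^\top=\Sigma^w$, and $\mathbb E\,w(j)w(k)^\top=0$ for $j\ne k$. Its terms need not be independent.

### B. Considered System

The system is
$$x(k+1)=Ax(k)+Bu(k)+w(k),\tag{1}$$
where $x(0)$ is deterministic and $w$ has known first and second moments. Following [1], fix a gain $K$, put $A_K=A+BK$, and write
$$x(k)=z(k)+e(k),\qquad u(k)=v(k)+Ke(k),\tag{2}$$
with
$$z(k+1)=Az(k)+Bv(k),\qquad e(k+1)=A_Ke(k)+w(k),$$
$z(0)=x(0)$ and $e(0)=0$. The error $e$ does not depend on the nominal input $v$.

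Chance constraints are enforced by requiring $z(k)\in\mathcal Z_k$ and $v(k)\in\mathcal V_k$. In [1], these sets are the state and input constraint sets tightened by probabilistic reachable sets of the error. We only assume that they are deterministic, closed and convex.

Let $\hat e(t|k)$ be the best mean-square predictor of $e(t)$ among affine functions of $w(0),\dots,w(k-1)$. It equals $e(t)$ for $t\le k$. For white disturbances, $\hat e(k+i|k)=A_K^ie(k)$.

## III. Nested Projections

### A. Definitions

Suppose that a forecast $m_j$ and a closed convex set of plans $\mathcal F_j$ in a Hilbert space are given at each step $j$. The plan $\zeta_j$ minimizes $\|m_j+\zeta\|$ over $\zeta\in\mathcal F_j$. With $r_j=m_j+\zeta_j$, optimality means
$$\langle r_j,\zeta-\zeta_j\rangle\ge0\qquad\text{for all }\zeta\in\mathcal F_j.\tag{3}$$
Write $d_j=m_j-m_{j-1}$ for the forecast revision and $a_j=\zeta_j-\zeta_{j-1}$ for the plan revision. The following definitions retain the two consequences of (3) that we need.

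**Definition 1 (Replanning sequence).** Vectors $r_0,\dots,r_T$ with $r_j=r_{j-1}+d_j+a_j$ form a *replanning sequence* if
$$\langle r_j,a_j\rangle\le0,\qquad 1\le j\le T.\tag{4}$$

**Definition 2 (Nested sequence).** A replanning sequence is *nested* if also
$$\langle r_j,a_{j+1}+\dots+a_l\rangle\ge0,\qquad 0\le j<l\le T.\tag{5}$$

Condition (4) follows from (3) if $\zeta_{j-1}\in\mathcal F_j$, that is, if the previous plan remains feasible. Condition (5) follows if $\mathcal F_0\supseteq\mathcal F_1\supseteq\cdots$. When the sets and vectors are random, both conditions are preserved by taking expectations.

### B. Variance-based Bound

Define
$$\gamma_T=\pi^{-1}\ln T+2.2.$$

**Lemma 1 (Nested projections).** *Consider a nested replanning sequence in a Hilbert space, with $d_1,\dots,d_T$ pairwise orthogonal. Then $\bar a=\sum_ja_j$ and $\bar d=\sum_jd_j$ satisfy*
$$\max\{\|\bar a\|^2,\ \|\bar a+\bar d\|^2\}+2\langle r_0,\bar a\rangle\le\gamma_T^2\sum_{j=1}^T\|d_j\|^2.\tag{6}$$

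*Proof.* See Appendix. ∎

**Remark 1.** Let $m_j$ be the partial sums of orthogonal real random variables, with $m_0=0$, and take $\zeta_j=-\max_{i\le j}m_i$. Then (4) and (5) hold, and (6) gives $\mathbb E(\max_jm_j)^2\le\gamma_T^2\,\mathbb E\,m_T^2$. This is a one-sided Rademacher–Menshov inequality.

## IV. Stochastic MPC using Linear Forecasts

### A. Stochastic MPC Formulation

At time $k$, with $\hat e_i=\hat e(k+i|k)$, the controller solves
$$\begin{aligned}
\min_{\{v_i\}}\quad&\sum_{i=0}^{N-1}l_{k+i}(z_i+\hat e_i,\ v_i+K\hat e_i)+l_f(z_N+\hat e_N)\\
\text{s.t.}\quad&z_0=z(k),\quad z_{i+1}=Az_i+Bv_i,\\
&z_i\in\mathcal Z_{k+i},\quad v_i\in\mathcal V_{k+i}\quad(0\le i<N),\qquad z_N\in\mathcal Z_f,
\end{aligned}\tag{7}$$
and applies (2) with $v(k)=v_0^*$. Throughout, (7) is assumed feasible with finite cost at $k=0$. We study two alternative settings.

**Assumption 1 (Finite task).** The task ends at time $\bar N\ge1$, and every plan reaches this time. Thus $N=\bar N-k+1$, with no terminal cost or constraint. The stage costs are
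$$l_k(x,u)=\|x-x_k^r\|_{Q_k}^2+\|u-u_k^r\|_{R_k}^2,\qquad Q_k\succeq0,\quad R_k\succ0,$$
with deterministic references. The disturbance sequence has arbitrary finite mean and covariance.

**Assumption 2 (Regulation).** The disturbance is white with variance $\Sigma^w$, the matrix $A_K$ is Schur stable, and $l_k(x,u)=l(x,u)=\|x\|_Q^2+\|u\|_R^2$ with $Q\succeq0$, $R\succ0$. Let
$$P=A_K^\top PA_K+Q+K^\top RK,\qquad \Sigma_\infty=A_K\Sigma_\infty A_K^\top+\Sigma^w,$$
and suppose that $\operatorname{tr}(P\Sigma^w)>0$. The horizon $N$ is fixed. If $N=\infty$, there is no terminal cost or constraint. If $N<\infty$, then $l_f(x)=\|x\|_P^2$, and $\mathcal Z_f$ is closed and convex with $A_K\mathcal Z_f\subseteq\mathcal Z_f\subseteq\mathcal Z_k$ and $K\mathcal Z_f\subseteq\mathcal V_k$ for all $k$.

Under Assumption 2 with finite $N$, problem (7) is that of [1, Sec. IV-D], up to terms that do not depend on $v$. In this setting we use
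$$\bar J=\limsup_{n\to\infty}\frac1n\sum_{k=0}^{n-1}\mathbb E\,l(x(k),u(k)),\qquad J_K=\operatorname{tr}(P\Sigma^w),\qquad \tau=\frac{\operatorname{tr}(P\Sigma_\infty)}{\operatorname{tr}(P\Sigma^w)}.$$
Here $J_K$ is the average cost of $u=Kx$ under every white disturbance with variance $\Sigma^w$. The time constant $\tau\ge1$ is the cost-weighted mean delay between a disturbance and its effect under that controller. For i.i.d. disturbances, [1, Cor. 1] gives $\bar J\le J_K$.

### B. The Closed Loop as a Replanning Sequence

Represent a nominal trajectory by the sequence
$$\zeta=\big(Q_t^{1/2}(z(t)-x_t^r),\ R_t^{1/2}(v(t)-u_t^r)\big)_t\in\ell^2.$$
Under Assumption 1 the index runs over $0\le t\le\bar N$. Under Assumption 2 it runs over $t\ge0$ and the references are zero.

Let $\mathcal F_k$ contain the trajectories that agree with the closed loop for $t<k$ and continue with a feasible solution of (7) of finite cost. Under Assumption 2 with finite $N$, they are extended by $v=Kz$ after the horizon. Since the input weights are positive definite, $\mathcal F_k$ is closed and convex. Put
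$$m_k=\big(Q_t^{1/2}\hat e(t|k),\ R_t^{1/2}K\hat e(t|k)\big)_t.$$

The quantity $\|m_k+\zeta\|_{\ell^2}^2$ is the cost already incurred plus the objective of (7). The optimal plan $\zeta_k$ is therefore its unique minimizer over $\mathcal F_k$. It is measurable, because $\mathcal F_k$ has a closed graph as a function of the past inputs. Define $r_k,d_k,a_k$ as in Section III. In the rest of this section, norms and inner products of these sequences are taken in $L^2(\Omega;\ell^2)$ unless marked otherwise.

**Lemma 2.** *Under Assumption 1 or 2, the $r_k$ form a replanning sequence, and the $d_k$ have zero mean and are pairwise orthogonal. The sequence is nested under Assumption 1, and under Assumption 2 with $N=\infty$. Under Assumption 2, moreover:*

*(i) $\|d_k\|^2=J_K$.*

*(ii) If $a$ vanishes at all times $t<k$, then $|\langle m_k,a\rangle|\le\sqrt{\tau J_K}\,\|a\|$.*

*(iii) If $c\ge0$ and $\|\zeta_k\|^2\le\|\zeta_0\|^2+c^2J_Kk$ for all multiples $k$ of some integer $T\ge1$, then $\bar J\le(1+c)^2J_K$.*

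*Proof.* The constraints of (7) do not involve $w$. The shifted solution is therefore feasible, as in [1, Thm. 1], which means $\zeta_{k-1}\in\mathcal F_k$. In particular,
$$\|r_k\|_{\ell^2}\le\|r_{k-1}+d_k\|_{\ell^2},\tag{8}$$
so all vectors are square integrable. Taking expectations in (3) gives (4). Without truncation, a plan available at time $k+1$ was already available at time $k$. Hence $\mathcal F_{k+1}\subseteq\mathcal F_k$, which gives (5).

Each component of $m_k$ is the orthogonal projection of a fixed random variable onto the affine functions of $w(0),\dots,w(k-1)$. These spaces increase with $k$ and contain the constants. Thus the $d_k$ have zero mean and are pairwise orthogonal.

Under Assumption 2, the Lyapunov equation gives $\|d_k\|_{\ell^2}^2=\|w(k-1)\|_P^2$, which proves (i). The entries of $m_k$ with $t\ge k$ have squared $\ell^2$ norm $\|e(k)\|_P^2$. Its expectation is at most $\operatorname{tr}(P\Sigma_\infty)$, which proves (ii).

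For (iii), the plan $\zeta_k$ with $k=T\lceil n/T\rceil$ contains the first $n$ closed-loop nominal pairs. Therefore
$$\sum_{t<n}\mathbb E\,l(z(t),v(t))\le\|\zeta_0\|^2+c^2J_K(n+T).$$
Also $\mathbb E\,l(e(t),Ke(t))\le\operatorname{tr}((Q+K^\top RK)\Sigma_\infty)=J_K$. Minkowski's inequality applied to (2) proves (iii). ∎

**Remark 2 (Role of independence).** If the $d_k$ are martingale differences, then $\langle r_{k-1},d_k\rangle=0$, and (8) gives $\|r_k\|^2\le\|r_{k-1}\|^2+\|d_k\|^2$. This recovers $\bar J\le J_K$. Whiteness is not enough for this step, because $r_{k-1}$ is a nonlinear function of the past.

### C. Cost Bound for Correlated Disturbances

Under Assumption 1, let $J_0$ be the optimal value of (7) at $k=0$, and put
$$J_{\rm var}=\sum_{k=0}^{\bar N}\operatorname{tr}\big((Q_k+K^\top R_kK)\operatorname{var}e(k)\big).$$
Applying (2) with the initial plan and never replanning costs exactly $J_0+J_{\rm var}$ in expectation.

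**Theorem 1 (Finite task).** *Consider system (1) under the control law (2) resulting from (7), with Assumption 1. Then*
$$\mathbb E\sum_{k=0}^{\bar N}l_k(x(k),u(k))\le J_0+\Big(\frac{\ln\bar N}{\pi}+2.2\Big)^2J_{\rm var}.$$
*For every $\bar N$ there is a scalar instance with $J_0=0$ and $J_{\rm var}>0$ whose expected cost is at least $(\pi^{-1}\ln\bar N-1.2)_+^2\,J_{\rm var}$.*

*Proof.* Apply Lemma 1 with $T=\bar N$. The expected closed-loop cost is $\|r_{\bar N}\|^2$, while $\|r_0\|^2=J_0$ and $\sum_j\|d_j\|^2=\|m_{\bar N}-m_0\|^2=J_{\rm var}$. Since $r_0$ is deterministic and $\bar d$ has zero mean,
$$\|r_{\bar N}\|^2=\|r_0\|^2+\|\bar a+\bar d\|^2+2\langle r_0,\bar a\rangle\le J_0+\gamma_{\bar N}^2J_{\rm var}.$$
The instance is given in Section V-A. ∎

### D. Average Cost Bounds for White Disturbances

For stable error dynamics, the time constant takes the place of the task length.

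**Theorem 2 (Infinite prediction horizon).** *Consider system (1) under the control law (2) resulting from (7), with Assumption 2 and $N=\infty$. Then*
$$\bar J\le\Big(\frac{\ln\tau}{\pi}+4.5\Big)^2J_K.$$
*For every $\tau>1$ and every finite or infinite $N$, there is a scalar instance with time constant $\tau$ and a stationary ergodic white disturbance for which $\bar J\ge(\pi^{-1}\ln\tau-1)_+^2J_K$.*

*Proof.* Let $T=\lceil\tau\rceil$. Apply Lemma 1 to $r_k,\dots,r_{k+T}$, for which $\bar a=\zeta_{k+T}-\zeta_k$. By Lemma 2(i),
$$\|\bar a\|^2+2\langle r_k,\bar a\rangle\le\gamma_T^2TJ_K.$$
The inner product is nonnegative by (5), so $\|\bar a\|\le\gamma_T\sqrt{TJ_K}$. Since $\bar a$ vanishes before time $k$, Lemma 2(ii) gives
$$\begin{aligned}
\|\zeta_{k+T}\|^2-\|\zeta_k\|^2&=\|\bar a\|^2+2\langle r_k,\bar a\rangle-2\langle m_k,\bar a\rangle\\
&\le(\gamma_T^2+2\gamma_T)TJ_K\le(\gamma_T+1)^2TJ_K.
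\end{aligned}$$
Lemma 2(iii) yields $\bar J\le(\gamma_T+2)^2J_K$. Finally, $T\le2\tau$ implies $\gamma_T+2\le\pi^{-1}\ln\tau+4.5$. The instance is given in Section V-A. ∎

A terminal constraint recedes by one step at each iteration and admits plans that were unavailable before. The sets $\mathcal F_k$ then need not be nested, and the worst case is much larger.

**Theorem 3 (Finite prediction horizon).** *Consider system (1) under the control law (2) resulting from (7), with Assumption 2 and $N<\infty$. Then*
$$\bar J\le(1+\sqrt\tau)^2J_K.$$
*For every finite $N$ there are instances with polyhedral tightened and terminal sets, arbitrarily large $\tau$, and state dimension $O(N\tau)$, for which $\bar J\ge\tau J_K/30$.*

*Proof.* The revision $a_k$ vanishes before time $k$. By (4) and Lemma 2(ii),
$$\begin{aligned}
\|\zeta_k\|^2-\|\zeta_{k-1}\|^2&=2\langle r_k,a_k\rangle-2\langle m_k,a_k\rangle-\|a_k\|^2\\
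&\le2\sqrt{\tau J_K}\,\|a_k\|-\|a_k\|^2\le\tau J_K.
\end{aligned}$$
Now apply Lemma 2(iii). The instances are given in Section V-B. ∎

**Remark 3.** For white disturbances, the bound $\operatorname{tr}(P\Sigma^w)$ of [1, Cor. 1] can thus be replaced by $4\operatorname{tr}(P\Sigma_\infty)$. Over the class of Assumption 2, the constant $4$ cannot be replaced by one below $1/30$.

## V. Examples

Two examples prove the lower bounds. Both start at $x(0)=0$ and use $K=0$.

### A. Scalar System with a One-sided Actuator

Consider a room that can be heated but not cooled:
$$x(k+1)=\alpha x(k)+u(k)+w(k),\qquad u(k)\ge0,\qquad l(x,u)=x^2+u^2,$$
where $0<\alpha\le1$ and $w$ is white with unit variance. We take $\mathcal Z_k=\mathcal Z_f=\mathbb R$ and $\mathcal V_k=[0,\infty)$. Under Assumption 2 we require $\alpha<1$, and then
$$P=\Sigma_\infty=J_K=\tau=(1-\alpha^2)^{-1}.$$

*1) Closed loop.* The predicted state $\mu_i=z_i+\hat e_i$ satisfies $\mu_0=x(k)$ and $\mu_{i+1}=\alpha\mu_i+v_i$. If $x(k)\ge0$, zero input is optimal.

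If $x(k)<0$, the unconstrained optimum is $v_i=-\alpha p_{i+1}\mu_i/(1+p_{i+1})$, where $p_{i+1}\ge1$ is the Riccati cost-to-go weight. (At the last stage of a finite task the input is zero.) This solution keeps $\mu_i\le0$ and $v_i\ge0$, so it also solves (7). For every horizon we obtain
$$x(k+1)=\max\{\alpha x(k),\beta_kx(k)\}+w(k),\tag{9}$$
with deterministic $0<\beta_k\le\alpha/2$.

*2) Disturbance.* Let $b_t$, $t\in\mathbb Z$, be independent Bernoulli variables with success probability $\varepsilon$. Put
$$\xi_t=\frac{b_t-\varepsilon}{\sqrt{\varepsilon(1-\varepsilon)}},\qquad h_n=\frac1{\pi(n+1/2)},\qquad w(k)=\sum_{t\in\mathbb Z}h_{k-t}\,\xi_t.\tag{10}$$
The $h_n$ are the Fourier coefficients of $ie^{-i\omega/2}$ on $(0,2\pi)$. This function has modulus one, so $w$ is white with unit variance. As a moving average of i.i.d. variables, $w$ is stationary and ergodic.

All-pass filtering is a known way to produce dependent white noise [13], and the Hilbert kernel is the classical source of Menshov's logarithm [9], [11]. Here each event $b_t=1$ produces a cold spell followed by a warm one. The controller heats during the first and cannot remove that heat during the second.

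**Lemma 3.** *For every integer $M\ge1$ and every $\eta>0$ there is $\varepsilon>0$ such that (9) and (10) satisfy, for all $k$,*
$$\mathbb E\,x(k)^2\ge\sum_{n=1}^{\min\{k,M\}}\alpha^{2(n-1)}\Big(\frac{H_n}{\pi}-0.85\Big)_+^2-\eta.$$

*Proof.* Fix $1\le n\le\min\{k,M\}$ and let $t=k-n$. Bound the maximum in (9) from below by its second argument before time $t$, and by its first argument from then on. This gives
$$x(k)\ge L:=\sum_{j=0}^{n-1}\alpha^{n-1-j}w(t+j)+\alpha^n\sum_{i=0}^{t-1}\omega_i\,w(t-1-i),$$
with deterministic $0\le\omega_i\le2^{-i}$. Write $L=\sum_sc_s\xi_s$. Since $|h_j|\le1$, we have $|c_s|\le M+2$. Furthermore $h_{-1-i}=-h_i$, $\sum_{j=0}^{n-1}h_j\ge H_n/\pi$, and $\sum_{i\ge0}2^{-i}h_i\le h_0+h_1<0.85$. Hence
$$c_t\ge\alpha^{n-1}(H_n/\pi-0.85).$$

Let $E_n$ be the event that $b_{k-n}$ is the only nonzero variable among $b_{k-1},\dots,b_{k-M}$. These events are disjoint, and each has probability $\varepsilon(1-\varepsilon)^{M-1}$. Jensen's inequality gives
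$$\begin{aligned}
\mathbb E\big(x(k)^2\mathbf 1_{E_n}\big)&\ge\Pr(E_n)\,\big(\mathbb E(L\mid E_n)\big)_+^2\\
&\ge(1-\varepsilon)^M\Big(\alpha^{n-1}\Big(\frac{H_n}\pi-0.85\Big)-\frac{\varepsilon M(M+2)}{1-\varepsilon}\Big)_+^2.
\end{aligned}$$
The last expression does not depend on $k$. Sum over $n$ and choose $\varepsilon$ small. ∎

*3) Lower bound in Theorem 1.* Take $\alpha=1$. Then $J_0=0$, and $J_{\rm var}=\bar N(\bar N+1)/2$ is the number of pairs $(n,k)$ with $1\le n\le k\le\bar N$. We have
$$\sum_{n=1}^kH_n\ge k(H_k-1),\qquad\sum_{k=1}^{\bar N}kH_k=J_{\rm var}\,(H_{\bar N+1}-\tfrac12).$$
The average of $H_n$ over these pairs is thus at least $H_{\bar N+1}-\frac32\ge\ln\bar N-1$. By Lemma 3 with $M=\bar N$ and convexity of $(\cdot)_+^2$, the expected cost is at least
$$\Big(\frac{\ln\bar N-1}{\pi}-0.85\Big)_+^2J_{\rm var}-\bar N\eta.$$
Since $1/\pi+0.85<1.2$ and costs are nonnegative, a small $\eta$ proves the claim.

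*4) Lower bound in Theorem 2.* Take $\alpha^2=1-1/\tau$. The weights $\alpha^{2(n-1)}/\tau$, $n\ge1$, sum to one. Under these weights, $H_n$ has mean
$$\sum_{j\ge1}\frac{\alpha^{2(j-1)}}j=\frac{\ln\tau}{\alpha^2}\ge\ln\tau.$$
By convexity, the infinite version of the sum in Lemma 3 is at least $(\pi^{-1}\ln\tau-0.85)_+^2\,\tau$. Since $J_K=\tau$, a large $M$ and a small $\eta$ prove the claim.

### B. Delay Line with a Receding Terminal Constraint

In this example the controller repeatedly postpones the release of energy stored in a delay line, while the disturbance keeps adding to it.

*1) System.* Fix $N\ge1$ and an integer $T\ge20$. Let $S$ be the shift on $\mathbb R^T$, with $(Sp)_1=0$ and $(Sp)_i=p_{i-1}$. Put $\varphi_i=\sqrt{2/T}\sin(\pi i/T)$. Then $\|\varphi\|=\|S\varphi\|=1$ and $\langle\varphi,S\varphi\rangle=c:=\cos(\pi/T)$.

Let $\beta$ be the larger root of $2\beta^2-3c\beta+1=0$. For $T\ge20$ we have $0.96\le\beta<1$ and
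$$1-\beta=\frac{3\beta(1-c)}{2\beta-1}\le\frac{16}{T^2}.$$
Put $\psi=\beta\varphi-S\varphi$ and $\bar\rho=1/(1-\beta)$. The equation for $\beta$ gives
$$\|\psi\|^2=\frac{1-\beta^2}3,\qquad\langle S\varphi,\psi\rangle=-2\|\psi\|^2.\tag{11}$$

The state consists of blocks $p,q,g,\tilde g,s^1,\dots,s^N\in\mathbb R^T$, and the input of blocks $u^p,u^g\in\mathbb R^T$. The dynamics are
$$\begin{aligned}
p^+&=Sp+u^p+w^p,&q^+&=w^q,&g^+&=q+u^g,\\
\tilde g^+&=g,&(s^1)^+&=u^p,&(s^j)^+&=s^{j-1}\quad(2\le j\le N).
\end{aligned}$$
The matrix $A$ is nilpotent. With $\delta=1/(4T^2)$, take
$$l=p_T^2+\|u^p\|^2+\delta\big(\|g\|^2+\|u^g\|^2\big),$$
so that $\|x\|_P^2=\|p\|^2+\delta(\|q\|^2+\|g\|^2)$. Let $\Sigma^w$ be block diagonal, equal to $I$ on $p$, to $4TI$ on $q$, and to zero elsewhere. Then
$$J_K=T+1,\qquad\tau J_K=\tfrac12T(T+1)+2\le0.53\,T^2,\qquad\tau\ge T/2.\tag{12}$$

Define the polytope
$$\mathcal G=\operatorname{conv}\big\{(\sigma,0),\ (\sigma,\bar\rho\,\psi\circ\sigma):\ \sigma\in\{-1,1\}^T\big\}.$$
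It contains $(g,0)$ for all $g\in[-1,1]^T$. A sign vector $\sigma$ is a vertex of this cube, so $(\sigma,s)\in\mathcal G$ holds exactly when $s=\lambda\,\psi\circ\sigma$ for some $0\le\lambda\le\bar\rho$. Take $\mathcal V_k=\mathbb R^{2T}$ and
$$\mathcal Z_k=\mathcal Z=\{g\in[-1,1]^T,\ (\tilde g,s^1)\in\mathcal G\},\qquad\mathcal Z_f=\mathcal Z\cap\{q=0,\ s^1=\dots=s^{N-1}=0\}.$$
These sets contain the origin and $A\mathcal Z_f\subseteq\mathcal Z_f$, as Assumption 2 requires. They also arise from the tightening in [1]. Indeed, for any compact convex probabilistic reachable set $\mathcal R$, the state constraint set $\mathcal X=\mathcal Z\oplus\mathcal R$ satisfies $\mathcal X\ominus\mathcal R=\mathcal Z$.

*2) Control law.* The nominal $q$-block is always zero, so the nominal $g$-block obeys $z^g(k+1)=u^g(k)$. The terminal constraint forces $v_1^p=\dots=v_{N-1}^p=0$. Problem (7) then separates, and
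$$\begin{aligned}
u^p(k)&=\arg\min\big\{\|v\|^2+\|Sp(k)+v\|^2:\ (z^g(k),v)\in\mathcal G\big\},\\
u^g(k)&=\arg\min\big\{\|v\|^2+\|q(k)+v\|^2:\ v\in[-1,1]^T\big\}.
\end{aligned}\tag{13}$$

*3) Disturbance.* Let $\xi_t$, $t\in\mathbb Z$, be independent uniform signs, and put $\sigma(k)_i=\xi_{k-i}$. Define a zero mean process $\tilde w$ by
$$\tilde w^p(0)=0,\qquad\tilde w^p(k)=\varphi\circ\sigma(k+1)\quad(k\ge1),\qquad\tilde w^q(k)=-2\sigma(k+3)\quad(k\ge0).$$
For finitely supported coefficient sequences $y^p,y^q$, collect the terms containing each $\xi_t$ and apply Cauchy–Schwarz. This gives
$$\operatorname{var}\sum_k\langle y^p(k),\tilde w^p(k)\rangle\le\|y^p\|_{\ell^2}^2,\qquad\operatorname{var}\sum_k\langle y^q(k),\tilde w^q(k)\rangle\le4T\|y^q\|_{\ell^2}^2.$$
The variance of a sum of two variables is at most twice the sum of their variances. Hence the covariance kernel $C$ of $\tilde w$ satisfies $C\preceq2I\otimes\Sigma^w$.

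With probability $1/2$, let the whole sequence $w$ equal $\tilde w$. Otherwise let it be a zero mean Gaussian process with covariance $2I\otimes\Sigma^w-C$. Then $w$ is white with variance $\Sigma^w$.

*4) Lower bound in Theorem 3.* Suppose that $w=\tilde w$. By (13), $z^g(k)=\sigma(k+1)$ for $k\ge2$. Also $p(0)=p(1)=0$ and $p(2)=\varphi\circ\sigma(2)$.

Assume that $p(k)=\rho_k\,\varphi\circ\sigma(k)$ for some $k\ge2$, with $0\le\rho_k\le\bar\rho$. Then $Sp(k)=\rho_k(S\varphi)\circ\sigma(k+1)$. Thus $u^p(k)=\lambda\,\psi\circ\sigma(k+1)$, where $\lambda\in[0,\bar\rho]$ minimizes
$$\lambda^2\|\psi\|^2+\|\rho_kS\varphi+\lambda\psi\|^2.$$
By (11), the minimizer is $\lambda=\rho_k$. Consequently $p(k+1)=(\beta\rho_k+1)\,\varphi\circ\sigma(k+1)$. By induction, $\rho_k$ increases to $\bar\rho$, and
$$\|u^p(k)\|^2\to\bar\rho^{\,2}\|\psi\|^2=\frac{1+\beta}{3(1-\beta)}\ge\frac{T^2}{25}.$$
This case has probability $1/2$, so (12) gives $\bar J\ge T^2/50\ge\tau J_K/30$. The state dimension is $(N+4)T$, and $\tau\to\infty$ as $T\to\infty$.

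**Remark 4.** The system, terminal set and non-ergodic disturbance of this example are chosen adversarially. We do not claim linear growth in fixed dimension or for every choice of terminal set. Both examples concern linear forecasts. A controller that knows and uses the true conditional distribution, as the general formulation in [1] permits, is not covered by the lower bounds.

## VI. Conclusion

With linear forecasts, the cost guarantee of indirect feedback depends on more than the two moments that suffice for its chance constraints. For convex constraints, quadratic costs and untruncated plans, the worst-case loss is $(\pi^{-1}\ln\bar N+O(1))^2$ on a finite task with correlated disturbances, and $(\pi^{-1}\ln\tau+O(1))^2$ in regulation under white disturbances. A scalar system attains both rates. With a finite prediction horizon, the worst-case loss in regulation over all dimensions and admissible terminal sets is of order $\tau$. Which terminal sets preserve the logarithmic bound remains open.

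## Appendix

The proof of Lemma 1 combines the inequalities (4) and (5) through a convolution multiplier, in the spirit of Zames and Falb [14]. Define the power series
$$\nu(s)=\sum_{n\ge0}\nu_ns^n,\quad\nu_n=\frac1{2n+1},\qquad\kappa(s)=\sum_{n\ge0}\kappa_ns^n=\frac1{(1-s)\nu(s)}.$$
Put $f_n=\kappa_{n-1}-\kappa_n$ for $n\ge1$, and $O_T=\sum_{n=0}^{T-1}\nu_n$. Note that $\kappa_0=1$. The statement about $f_n$ below is a case of Kaluza's theorem [15], and we include a proof.

**Lemma 4 (Multiplier).** *The sequences $(f_n)$ and $(\kappa_n)$ are nonnegative and nonincreasing, and $(2O_T+1)\kappa_{T-1}\ge2$ for all $T\ge1$.*

*Proof.* Since $1/\nu(s)=1-\sum_{n\ge1}f_ns^n$, the $f_n$ are determined by
$$\nu_n=\sum_{j=1}^nf_j\nu_{n-j},\qquad n\ge1.\tag{14}$$
On $L^2[0,1]$, let $M$ be multiplication by $t^2$, and let $\Pi$ be the projection onto the orthogonal complement of the constant function $1$. Then $\nu_n=\langle1,M^n1\rangle$. Insert $I=\langle1,\cdot\rangle1+\Pi$ successively between the factors of $M^n$. This shows that (14) is solved by
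$$f_j=\langle1,M(\Pi M)^{j-1}1\rangle=\big\langle M^{1/2}1,\ (M^{1/2}\Pi M^{1/2})^{j-1}M^{1/2}1\big\rangle.$$
As $0\preceq M^{1/2}\Pi M^{1/2}\preceq I$, the $f_j$ are nonnegative and nonincreasing. In particular, $(\kappa_n)$ is nonincreasing.

Multiplying (14) by $2n+1=(2(n-j)+1)+2j$ gives
$$\kappa_n=1-\sum_{j=1}^nf_j=2\sum_{j=1}^njf_j\nu_{n-j}\ge0,\qquad n\ge1.$$
Finally, compare coefficients in $\kappa(s)\nu(s)=1/(1-s)$ and use $\kappa_i=\kappa_n+\sum_{j=i+1}^nf_j$. Since $(\nu_n)$ decreases, for $n\ge1$ we get
$$1=\kappa_nO_{n+1}+\sum_{j=1}^nf_j\sum_{i=0}^{j-1}\nu_{n-i}\le\kappa_nO_{n+1}+\sum_{j=1}^njf_j\nu_{n-j}=\kappa_n\big(O_{n+1}+\tfrac12\big).$$
The case $T=1$ is immediate. ∎

*Proof of Lemma 1.* Write $a=(a_j)_{j=1}^T$ and $d=(d_j)_{j=1}^T$. Real $T\times T$ matrices act on such tuples in the usual way, and inner products of tuples are summed over $j$.

*Step 1: Combining the optimality conditions.* Let $\mathsf K$ be lower triangular with entries $\mathsf K_{lj}=\kappa_{l-j}$. Since $a_j+d_j=r_j-r_{j-1}$, summation by parts gives
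$$\langle a,\mathsf K(a+d)\rangle=\sum_{l=1}^T\langle r_l,a_l\rangle-\sum_{j=1}^{T-1}\sum_{l=j+1}^Tf_{l-j}\langle r_j,a_l\rangle-\sum_{l=1}^T\kappa_{l-1}\langle r_0,a_l\rangle.$$
The first sum is nonpositive by (4).

If real numbers $b_1,\dots,b_n$ have nonnegative partial sums and $\omega_1\ge\dots\ge\omega_n\ge0$, then Abel summation gives $\sum_i\omega_ib_i\ge\omega_n\sum_ib_i\ge0$. By (5) and Lemma 4, this applies to each inner sum over $l$ and to the last sum. Therefore
$$\langle a,\mathsf K(a+d)\rangle+\kappa_{T-1}\langle r_0,\bar a\rangle\le0.\tag{15}$$

*Step 2: Completing the square.* The matrix $\Lambda=\mathsf K^{-1}$ is lower triangular Toeplitz, generated by
$$(1-s)\nu(s)=1-\sum_{n\ge1}\frac{2s^n}{4n^2-1}.$$
Its symmetric part $G=(\Lambda+\Lambda^\top)/2$ has entries $G_{jl}=1/(1-4(j-l)^2)$.

Let $\boldsymbol\nu=(\nu_0,\dots,\nu_{T-1})^\top$. Then $\Lambda\mathbf 1=\boldsymbol\nu$, and $\Lambda^\top\mathbf 1$ is $\boldsymbol\nu$ in reverse order. Hence $2G\mathbf 1\ge\boldsymbol\nu>0$ entrywise. So $G$ is strictly diagonally dominant with negative off-diagonal entries. It is therefore positive definite, and $G^{-1}$ has nonnegative entries. It follows that
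$$\theta:=\tfrac12G^{-1}\boldsymbol\nu\in[0,1]^T.$$

Put $y=\mathsf K^\top a$ and $\tilde y=y+\frac12G^{-1}d$. The first term of (15) equals $\langle y,Gy\rangle+\langle y,d\rangle$, so
$$\langle\tilde y,G\tilde y\rangle+\kappa_{T-1}\langle r_0,\bar a\rangle\le\tfrac14\langle d,G^{-1}d\rangle.\tag{16}$$
Let $b=\boldsymbol\nu^\top\tilde y$. Since $\bar a=\mathbf 1^\top\Lambda^\top y=\boldsymbol\nu^\top y$, we have
$$\bar a=b-\sum_j\theta_jd_j,\qquad\bar a+\bar d=b+\sum_j(1-\theta_j)d_j.\tag{17}$$
By Cauchy–Schwarz and $\boldsymbol\nu^\top G^{-1}\boldsymbol\nu=2\boldsymbol\nu^\top\theta\le2O_T$, we get $\|b\|^2\le2O_T\langle\tilde y,G\tilde y\rangle$. Multiply (16) by $2O_T+1$. Lemma 4, the inequality $\langle r_0,\bar a\rangle\ge0$ and orthogonality of the $d_j$ then give
$$\|b\|^2+2\langle r_0,\bar a\rangle\le\frac{2O_T+1}4\sum_j(G^{-1})_{jj}\|d_j\|^2.\tag{18}$$

*Step 3: The diagonal of $G^{-1}$.* We use the square-root factorization familiar from bounds on the summation matrix; see, e.g., [16]. The symbol of $G$ is
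$$\sum_{n\in\mathbb Z}\frac{e^{in\omega}}{1-4n^2}=\frac\pi4\,|1-e^{i\omega}|.$$
Identify $p\in\mathbb R^T$ with a polynomial $p(s)$ of degree less than $T$, and put $q(s)=(1-s)^{1/2}p(s)$. By Parseval's identity, $p^\top Gp=\frac\pi4\sum_{n\ge0}q_n^2$.

The coefficients $c_n=4^{-n}\binom{2n}n$ of $(1-s)^{-1/2}$ satisfy $c_n^2\le1/(\pi n)$ for $n\ge1$. Applying Cauchy–Schwarz to a coefficient of $p(s)=(1-s)^{-1/2}q(s)$ gives
$$(G^{-1})_{jj}=\max_{p\ne0}\frac{p_j^2}{p^\top Gp}\le\frac4\pi\sum_{n=0}^{T-1}c_n^2\le\frac4{\pi^2}(\pi+1+\ln T).$$

*Step 4: Conclusion.* From $1/(n+\frac12)\le\ln(1+1/n)$ we obtain $2O_T+1\le3+\ln T$. With $D^2=\sum_j\|d_j\|^2$, inequality (18) becomes
$$\|b\|^2+2\langle r_0,\bar a\rangle\le\frac{(3+\ln T)(\pi+1+\ln T)}{\pi^2}D^2\le\Big(\frac{\ln T}\pi+1.2\Big)^2D^2.$$
The left side is the squared norm of $\big(b,\sqrt{2\langle r_0,\bar a\rangle}\big)$ in the product of the Hilbert space with $\mathbb R$. Both sums in (17) have norm at most $D$, because the $d_j$ are orthogonal and $0\le\theta_j\le1$. The triangle inequality in the product space gives (6). ∎
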